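# The Price of an Unknown DAG in Gaussian Network Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian DAG model for network data, a directed acyclic graph (DAG) links $p$ variables, and a known undirected network supports the precision matrix among $n$ observations. The existing operator norm bound for this matrix has a term of order $n^{-1/2}$, caused by estimating the DAG. We construct an estimator that reduces this term to $n^{-2}$, up to logarithmic and degree factors, and we prove that the exponent 2 is optimal. Consequently, for slowly growing degrees and $p=n^a$, the rate of an oracle who knows the DAG is attainable when $a<4$ and unattainable when $a>4$. The estimator needs no initial value and no block structure in the network. We also give guarantees for the case where the node ordering is unknown.

## 1. Introduction

A Gaussian Bayesian network describes $p$ variables through linear structural equations along a DAG. Most theory for learning such a model treats the $n$ observations as independent, which is hard to defend for people in a social network or cells from a common lineage. Li, Madrid Padilla and Zhou (2024), hereafter LMZ, let the errors be correlated across observations, with a precision matrix $\Theta^*$ supported on a known network. An estimate of $\Theta^*$ de-correlates the data, after which methods for independent samples apply. Chen and Zhou (2025, 2026) carried this approach over to binary and mixed data.

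Suppose the network has maximum degree $m$, the DAG has in-degree at most $s$, and a topological ordering is given. Starting from a good initial value, the main theorem of LMZ gives the Lasso rate for the DAG coefficients, and
$$\|\widehat\Theta-\Theta^*\|_2\lesssim m\sqrt{\frac{\log n}{p}}+m\,r(\widehat\Omega)+ms\sqrt{\frac{\log p\,\log^2\max\{n,p\}}{n}}.\tag{1}$$
(We quote the arXiv version.) Here $r(\widehat\Omega)$ is the error of a preliminary estimate of the noise variances, which they control for block-diagonal networks. The last two terms are the price paid for not knowing the DAG, and they do not shrink as $p$ grows. Our aims are to

1. reduce this price from order $n^{-1/2}$ to order $n^{-2}$, on every network of small degree;
2. prove that no larger exponent is possible, which locates a phase transition at $p\approx n^4$;
3. remove the initial value, the block structure and, as far as possible, the ordering.

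The idea is as follows. If $\Delta$ is the error of a Lasso estimate of the DAG, the Gram matrix of the residuals is contaminated by $X\Delta\Delta^\top X^\top/p$. The entries of this matrix have order $1/n$, and they need not average out over the $p$ variables. However, $\Delta\Delta^\top$ has a small $\ell_1$ norm, and about $n^2$ pairs of conditionally independent observations provide linear measurements of it. We show that these measurements determine it up to a low-rank matrix. A second step removes the low-rank part, and together the two steps gain another factor of $n$.

Section 2 states the model, Section 3 the estimators, and Section 4 the results and their relation to earlier work. Section 5 lists what remains open. The proofs are in the appendices.

**Notations.** We write $X_j$ for a column of $X$, $x_i$ for a row (as a column vector), and $X_P$ for the rows in a set $P$. For a matrix, $\|\cdot\|_2$ and $\|\cdot\|_f$ are the operator and Frobenius norms, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms, and $F^+$ is the pseudoinverse. The Frobenius distance from $F$ to the matrices of rank at most $r$ is $\mathrm{tail}_r(F)$. The neighbors of observation $i$ form the set $\partial i$. We take $m,s\in[n]$ and $p\ge2$, and put
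$$d=m+\log n,\qquad \ell=ms\log n.$$
Constants $c,C>0$, and those hidden in $\lesssim$, depend only on the constant $K$ below.

## 2. A DAG Model for Dependent Data

We observe an undirected network $G^*$ on $[n]$ and a matrix $X\in\mathbb R^{n\times p}$ satisfying
$$X_j=X\beta_j^*+\varepsilon_j,\qquad \varepsilon_j\sim\mathcal N_n(0,\omega_j^{*2}\Sigma^*)\ \text{ independently for } j\in[p].$$
The matrix $B^*=(\beta_1^*,\dots,\beta_p^*)$ is supported on the DAG. Off the diagonal, $\Theta^*=\Sigma^{*-1}$ is supported on $G^*$.

### 2.1 Matrix Normal Distribution

Let $\Omega^*=\operatorname{diag}(\omega_j^{*2})$. Then $X$ is matrix normal with row covariance $\Sigma^*$ and column covariance $\Psi^*=(I-B^*)^{-\top}\Omega^*(I-B^*)^{-1}$. Fix $K\ge4$.

**Assumption 1.** The eigenvalues of $\Sigma^*$ lie in $[1/K,K]$, and $\operatorname{tr}\Sigma^*=n$.

**Assumption 2.** For every $j$, $\omega_j^{*2}\ge1/K$ and $\Psi^*_{jj}\le K$.

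**Assumption 3.** The columns are in a topological order and $\max_j\|\beta_j^*\|_0\le s$. Moreover, $v^\top\Psi^*v\ge\|v\|_2^2/K$ whenever $\|v\|_1\le4\sqrt s\|v\|_2$.

### 2.2 Identifiability

A scalar can be moved between $\Sigma^*$ and $\Omega^*$, and the trace condition fixes it. This condition covers the convention $\Sigma^*_{ii}=1$, which Chen and Zhou (2026) adopt and which the variance estimator of LMZ uses implicitly.

LMZ formally set $\omega_1^*=1$. To follow that convention, divide our estimate by $X_1^\top\widehat\Theta X_1/n$, at an extra cost of $O_p(n^{-1/2})$. This cost is unavoidable, because that scale is visible in only one column. It concerns an overall scalar, which plays no role in de-correlation.

## 3. Methods

### 3.1 Local Inversion

Let $S$ be a symmetric matrix indexed by $A\subseteq[n]$, and let $V_i=(\{i\}\cup\partial i)\cap A$. Define $\mathcal I(S)$ to have $i$th column $(S_{V_iV_i})^{-1}e_i$ on $V_i$ and zero elsewhere. This is the one-hop estimator studied by Meng et al. (2014).

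Our estimators set aside some training rows and estimate $\Theta^*_{AA}$, up to scale, on the remaining rows $A$. We do this for three disjoint training sets that avoid row 1, obtaining $S_g$ on $A_g$ for $g=1,2,3$. We then *glue* the results in three steps:

- Divide each $\mathcal I(S_g)$ by its $(1,1)$ entry.
- Take entry $(i,k)$ from the first $g$ with $i,k\in A_g$.
- Symmetrize, and rescale so that the inverse has trace $n$.

If a required inverse does not exist, the output is $I_n$.

### 3.2 A Projection Estimator

For a set $P$ of $N$ rows, the *Lasso pilot* is
$$\hat\beta_j\in\arg\min_{\operatorname{supp}\beta\subseteq[j-1]}\ \frac1{2N}\|(X_j-X\beta)_P\|_2^2+\lambda\|\beta\|_1,\qquad \lambda=C\sqrt{x/N},\tag{2}$$
where $x=4\log n$ unless stated otherwise. The *zero pilot* is $\widehat B=0$. For either pilot, let $\widehat D=I-\widehat B$, let $\Pi$ be the orthogonal projector onto the kernel of $X_P\widehat D$, and put
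$$S=X_A\widehat D\,\Pi\,\widehat D^\top X_A^\top,\qquad A=P^c.\tag{3}$$
As in restricted maximum likelihood, $\Pi$ removes a nuisance mean, here the conditional mean of $X_A$ given $X_P$. Gluing three copies of (3) gives the *projection estimator*.

### 3.3 A Refined Estimator

Suppose $\ell^{32}\le p\le n^4/\ell^{20}$, and set
$$N=2\lceil\ell^3p^{1/4}\rceil,\qquad \alpha=\frac1{N\sqrt p},\qquad \tau=\frac{p\ell^2}N.$$
Let $C_1$ be the integer in Lemma 6. Choose three copies of disjoint row sets $P,I_1,I_2,I_3,I_4$, of sizes $N,N,N,4C_1N,4C_1^2N$. All the chosen vertices must have pairwise disjoint closed neighborhoods that avoid row 1. A greedy choice succeeds for large $n$, since each vertex excludes at most $m^2+1$ vertices and $m^2N\le4n/\log^2n$. In each copy, put
$$I_0=I_1\cup\dots\cup I_4,\qquad T=P\cup\bigcup_{i\in I_0}\partial i,\qquad A=(T\cup I_0)^c.$$
Steps 1–4 are carried out once in each copy.

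**Step 1 (pilot).** Compute the Lasso pilot on $P$, the matrix $S$ in (3), and $M_0=\widehat D\widehat D^\top$.

**Step 2 (sketches).** For $i\in I_0$, let $\hat\gamma_i=(S_{\partial i,\partial i})^{-1}S_{\partial i,i}$. Draw independent standard Gaussian vectors $g_i$, and set
$$\hat z_i=x_i-X_{\partial i}^\top\hat\gamma_i+\sqrt\alpha\,X_T^\top g_i.$$
Let $\widehat Z_k$ have rows $\hat z_i^\top$, $i\in I_k$.

**Step 3 (sparse correction).** Set $M_1=M_0-\widehat W$, where
$$\widehat W\in\arg\min_{\|W\|_1\le\tau}\|\widehat Z_1(M_0-W)\widehat Z_2^\top\|_f.$$

**Step 4 (low-rank correction).** Set
$$M_2=M_1-M_1\widehat Z_3^\top(\widehat Z_4M_1\widehat Z_3^\top)^+\widehat Z_4M_1,\qquad M=(M_2+M_2^\top)/2.$$

**Step 5 (iteration).** Start with $\bar\Theta$ equal to the projection estimator from the three pilots. Repeat the following $\lceil\log_2p\rceil$ times. In each copy, form $\bar Y=X_A+\bar\Theta_{AA}^{-1}\bar\Theta_{AT}X_T$. Then replace $\bar\Theta$ by the estimate glued from the three matrices $\bar YM\bar Y^\top$.

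Every step is a convex program or linear algebra. The added noise in Step 2 makes the error in $\hat\gamma_i$ small relative to the covariance of the sketches.

## 4. Main Theoretical Results

### 4.1 Error Bounds

Define
$$R_n=\min\left\{\sqrt{\frac dn},\ \frac{ds\log n}n,\ \frac{\ell^{20}}{n^2}\right\},\qquad \delta=\sqrt{\frac dp}+R_n.$$
Let $\widehat\Theta$ be the projection or refined estimator, selected from $(n,p,m,s)$ as in Appendix B.1.

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(a) If $\sqrt m\,\delta\le c$, then with probability at least $1-C/n$,*
$$\|\widehat\Theta-\Theta^*\|_2\le C\left(\sqrt{\frac{m+\log n}p}+R_n\right).$$

*(b) Let $x\ge\log p$ and $n\ge Csx$. Apply (2) with $P=[n]$, and put $\hat\omega_j^2=\|X_j-X\hat\beta_j\|_2^2/n$. With probability at least $1-Ce^{-x}$,*
$$\max_j\|\hat\beta_j-\beta_j^*\|_2^2\le\frac{Csx}n,\qquad \max_j|\hat\omega_j^2-\omega_j^{*2}|\le C\left(\sqrt{\frac xn}+\frac{sx}n\right).$$

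Part (b) is a standard Lasso argument, included so that every parameter is covered. Its constant depends on the conditioning of $\Sigma^*$. De-correlation removes this dependence once $\Theta^*$ is estimated more accurately than $\sqrt{\log p/n}$, a level that (1) never reaches.

**Corollary 2.** *In Theorem 1(a), suppose also that $\delta\le c\sqrt{\log p/n}$ and $n\ge Cs\log p$. Let $\kappa$ be the largest constant that can replace $1/K$ in Assumption 3. Apply (2) to all rows of $\widehat\Theta^{1/2}X$ with*
$$\lambda=C_0\sqrt{\max_j\Psi^*_{jj}\cdot\max_j\omega_j^{*2}\cdot\log p/n}.$$
*With probability at least $1-C/n-C/p$, we have $\max_j\|\hat\beta_j-\beta_j^*\|_2\le C_0\sqrt s\,\lambda/\kappa$. Here $C_0$ is an absolute constant.*

LMZ have no guarantee when the ordering is unknown. The next result gives two.

**Corollary 3.** *Let Assumptions 1 and 2 hold, with the columns in any order. Each bound below holds with probability at least $1-C/n$.*

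*(a) For every DAG, the zero pilot with $N=\lfloor\min\{n,p\}/4\rfloor$ gives error at most $C\sqrt{d/N}$, provided $md\le cN$.*

*(b) Suppose $\sigma_{\min}(\Psi^*)\ge1/K$, the moral graph has degree at most $s$, and $\ell^{32}\le p\le n^4/\ell^{20}$. If (2) regresses each column on all the others, the refined estimator has error at most $C\sqrt{d/p}$.*

### 4.2 Lower Bounds

Call $\rho$ a *lower bound* over a class of models if every estimator satisfies $\|\widehat\Theta-\Theta^*\|_2\ge\rho$ with probability at least $1/4$ for some member of the class.

**Theorem 4.** *Let $n$ be large, fix any network $G^*$ of maximum degree $m\ge1$, and consider the models satisfying Assumptions 1–3.*

*(a) If $p\ge d$, then $c\sqrt{d/p}$ is a lower bound, even when $B^*$ and $\Omega^*$ are known.*

*(b) If $p\ge n^4$, then $c\,n^{-1}p^{-1/4}$ is a lower bound.*

*(c) For each $\epsilon\in(0,1)$ there is a $K$ such that, for $n^4\le p\le n^8$, the quantity $c\,n^{-1}p^{-1/4-\epsilon}$ is a lower bound over the subclass with $\sigma_{\min}(\Psi^*)\ge1/K$.*

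Theorems 1(a) and 4 immediately give the following.

**Corollary 5.** *Let $p=\lfloor n^a\rfloor$ and $ms=n^{o(1)}$. If $0<a<4$, the minimax rate for $\Theta^*$ is the oracle rate $\sqrt{(m+\log n)/p}$. If $a>4$, the minimax error exceeds the oracle rate by a factor of at least $n^{(a-4)/4-o(1)}$.*

Taking $a=4+2\epsilon$ shows that $n^{-2}$ in $R_n$ cannot be replaced by $n^{-2-\epsilon}$. By Theorem 4(c), this remains so for sufficiently large $K$ when $\sigma_{\min}(\Psi^*)$ is bounded below, as it is in LMZ.

### 4.3 Comparison to Other Results

To obtain (1), LMZ bound $\max_j\Psi^*_{jj}$, $1/\sigma_{\min}(\Psi^*)$, and the maximum row $\ell_1$ norms $\kappa_\Sigma$ of $\Sigma^*$ and $\kappa_\Gamma$ of $\Gamma^{-1}$. Here $\Gamma$ is the restriction of $\Sigma^*\otimes\Sigma^*$ to the support of $\Theta^*$.

These bounds imply our assumptions after rescaling. Assumptions 2 and 3 are immediate, and $\|\Sigma^*\|_2\le\kappa_\Sigma$. If $\theta_i$ is column $i$ of $\Theta^*$, then $\Gamma$ maps $\theta_ie_i^\top$ to a restriction of $e_ie_i^\top\Sigma^*$. Hence $\|\Theta^*\|_2\le\max_i\|\theta_i\|_1\le\kappa_\Gamma\kappa_\Sigma$.

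Theorem 1(a) applies whenever the bound (1) tends to zero, and its order is never larger. For example, take bounded degrees and ignore logarithms. For $n\le p\le n^4$, the rate improves from $n^{-1/2}$ to $p^{-1/2}$.

For general matrix normal data, Zhou (2014) obtains rates proportional to $\|\Psi^*\|_f/\operatorname{tr}\Psi^*$, assuming bounded spectra for both factors. See also Lyu et al. (2020) and Sun and Khare (2025). Under our assumptions this ratio can have order one, as when $s=1$ and one node has an edge of weight $1/8$ to every other node.

The term $\sqrt{d/p}$ comes from existing tools: decoupling as in Levina and Vershynin (2012), and the norm bound of Bandeira and van Handel (2016). Step 4 subtracts a generalized Nyström approximation (Clarkson and Woodruff, 2009; Tropp et al., 2017), whose analysis follows Halko et al. (2011). Measurements of the type used in Step 3 were studied for sparse matrices by Dasarathy et al. (2015). Correcting a second-order bias by sample splitting is in the spirit of Robins et al. (2008), and the obstruction in Theorem 4(b) is an incidental-parameter effect (Neyman and Scott, 1948). Our main contributions are the $n^{-2}$ remainder and the proof that its exponent is optimal.

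## 5. Discussion

For small degrees, an unknown sparse DAG does not affect the rate for $\Theta^*$ until $p$ reaches about $n^4$, and it does affect the rate afterwards. The estimators differ from the block coordinate descent of LMZ, and their tuning uses $K$ and $s$. The powers of $\ell$ are not optimized, so the refined estimator is a theoretical construction; the projection estimator is the simpler one to use.

Two questions remain open. For $p\gg n^4$, our bounds place the minimax rate between $n^{-1}p^{-1/4}$ and $n^{-2}$, up to factors of $\ell$. We also do not know whether the threshold $n^4$ persists without an ordering when only the in-degree is bounded.

## Appendix A. Technical Details of Section 4

We drop the stars from $\Sigma,\Theta,\Psi,\Omega$. The abbreviation w.h.p. means with probability at least $1-C/n$. In such statements we may assume that $n$, and hence $\ell$, exceeds any constant.

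### A.1 Auxiliary Results

The first lemma collects standard consequences of Gaussian concentration, Chevet's inequality, and Bernstein's inequality on a net (Vershynin, 2018).

**Lemma 6.** *Let $U$ have $r$ independent centered Gaussian rows with covariances between $I/K$ and $KI$. For fixed $E$ and $y\ge0$, with probability at least $1-2e^{-y}$,*
$$\|UE\|_f\lesssim\sqrt r\|E\|_f+\sqrt y\|E\|_2,\qquad \|UE\|_2\lesssim\|E\|_f+\sqrt{r+y}\,\|E\|_2.$$
*There is an integer $C_1=C_1(K)$ such that, for fixed $Q$ with at most $r/C_1$ orthonormal columns, $\sigma_{\min}(UQ)\gtrsim\sqrt r$ with probability at least $1-2e^{-cr}$.*

**Lemma 7.** *In (2), let $x\ge\log p$, $N\ge Csx$ and $\Delta_j=\hat\beta_j-\beta_j^*$. With probability at least $1-Ce^{-x}$, for all $j$,*
$$\|\Delta_j\|_1^2\lesssim s^2x/N,\qquad \|\Delta_j\|_2^2+\|\Psi^{1/2}\Delta_j\|_2^2+\|X_P\Delta_j\|_2^2/N\lesssim sx/N.$$

**Lemma 8.** *Let $Y$ have independent $\mathcal N(0,\Theta_{AA}^{-1})$ columns, and let $H$ be a fixed symmetric matrix of trace one. Suppose $\delta_H=\sqrt d\|H\|_f+d\|H\|_2\le c/\sqrt m$. Then w.h.p., simultaneously for all symmetric $S$ with $\|S-YHY^\top\|_\infty\le\zeta\le c/m^2$,*
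$$\|\mathcal I(S)-\Theta_{AA}\|_2\lesssim\delta_H+m^2\zeta.$$

We also use a deterministic fact about gluing:
$$\max_g\|\mathcal I(S_g/t_g)-\Theta_{A_gA_g}\|_2\le\eta\le c\ \text{ for some } t_g>0\quad\Longrightarrow\quad\|\widehat\Theta-\Theta\|_2\lesssim\eta.\tag{4}$$
Indeed, division by the $(1,1)$ entry cancels $t_g$. The assembled matrix has at most 16 blocks, each within $C\eta$ of the corresponding block of $\Theta/\Theta_{11}$. The final rescaling is Lipschitz near this matrix and maps it to $\Theta$.

### A.2 Error Bounds for the Two Estimators

**Lemma 9.** *Let $N\le p/4$. For the zero pilot, put $\delta_0=\sqrt{d/N}$; only Assumptions 1 and 2 are needed in this case. For the Lasso pilot with $p\le n^4$, put $\delta_0=\sqrt{d/p}+ds\log n/N$. If $\sqrt m\,\delta_0\le c$, then w.h.p.*
$$t=\|\Psi^{1/2}\widehat D\Pi\|_f^2\gtrsim p\qquad\text{and}\qquad\|\mathcal I(S/t)-\Theta_{AA}\|_2\lesssim\delta_0.$$

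For the refined estimator, define
$$\Psi_+=\Psi+\alpha X_T^\top X_T,\qquad \widetilde F=\Psi_+^{1/2}F\Psi_+^{1/2},\qquad \|F\|_\star=\|F\|_f+\sqrt N\|F\|_2.$$
The next lemma is a restricted eigenvalue inequality that holds up to a low-rank error.

**Lemma 10.** *Fix $\Psi_+\succ0$ with diagonal entries at most $2K$, and an even $N\ge C\log p$. Let $Z_1,Z_2$ be independent $N\times p$ matrices whose rows are independent centered Gaussians with covariances between $\Psi_+/K$ and $K\Psi_+$. With probability at least $1-Ce^{-cN}$, every $F$ satisfies*
$$\mathrm{tail}_{3N}(\widetilde F)\lesssim\frac{\|Z_1FZ_2^\top\|_f+\sqrt{\log p}\,\|F\|_1}N.$$

**Lemma 11.** *In Section 3.3, w.h.p., $\|\widetilde M\|_\star\lesssim\sqrt p$ and $\operatorname{tr}(\Psi M)\gtrsim p$.*

**Proposition 12.** *If $\ell^{32}\le p\le n^4/\ell^{20}$, the refined estimator has error $\lesssim\sqrt{d/p}$ w.h.p.*

### A.3 A Pair of Mixtures

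Let $p\ge n^4$, and relabel the rows so that $\{1,2\}$ is an edge of $G^*$. Take $k=C_2n^2$ disjoint complete binary trees of depth $h\ge0$, where $C_2$ is a large absolute integer. Each tree has $b=2^h$ leaves. Roots have noise variance one. Every other tree node has coefficient $\varrho\in(0,1)$ on its parent and noise variance $1-\varrho^2$. Let $p_0$ be the total number of tree nodes, and $X_{lv}$ the column of leaf $v$ in tree $l$. Put
$$\gamma=\varrho^{2h},\qquad \beta^2=p^{-1/4}/64,\qquad \rho=c_2\gamma\,n^{-1}p^{-1/4}.$$

Draw $w_1,\dots,w_k$ independently from the density $4\cos^2\{2\pi(w-1/2)\}$ on $[1/4,3/4]$. Each of the remaining $p-p_0$ nodes has noise variance one and independently picks a uniform leaf $(l,v)$. Its coefficient on that leaf is $\beta$, $-\beta$ or $0$, with probabilities $w_l/2$, $w_l/2$ and $1-w_l$. Every resulting DAG has in-degree one.

Let $\mathbb P_\rho$ be the marginal law of $X$ when $\Sigma=I+\rho(e_1e_2^\top+e_2e_1^\top)$, and let $\mathbb P_0$ be the law when $\Sigma=I$.

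**Lemma 13.** *Suppose $b\le n^8$ and $p_0\le\min\{p,n^2\sqrt p\}$. If $c_2$ is a small absolute constant and $n$ is large, then $\mathrm{TV}(\mathbb P_0,\mathbb P_\rho)\le1/4$.*

## Appendix B. Proofs of Main Results

### B.1 Proof of Theorem 1

(a) Deleting final columns preserves Assumptions 1–3. Also, $ds\log n\le2\ell^2$. We use the first of the following cases that applies. In the first three, $N=\lfloor\min\{n,p\}/4\rfloor$, and the conclusion follows from Lemma 9 and (4).

1. If $p\le n$ or $R_n=\sqrt{d/n}$, use the zero pilot. Then $\delta_0\lesssim\delta$.
2. If $R_n=ds\log n/n$, use the Lasso pilot on the first $\min\{p,n^4\}$ columns. Again $\delta_0\lesssim\delta$.
3. Otherwise $\ell^{20}/n^2\le2\ell^2/n$, so $n\ge\ell^{18}/2$. If $p<\ell^{32}$, use the estimator of case 2. Then $ds\log n/n\le4\ell^{-16}\le4p^{-1/2}$, so $\delta_0\lesssim\delta$.
4. In the remaining case, $p'=\min\{p,\lfloor n^4/\ell^{20}\rfloor\}\ge\ell^{32}$. Use the refined estimator on the first $p'$ columns. By Proposition 12, its error is $\lesssim\sqrt{d/p}+\sqrt d\,\ell^{10}/n^2\le\delta$.

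(b) The first bound is Lemma 7. On the event in its proof,
$$\big|\hat\omega_j^2-\|\varepsilon_j\|_2^2/n\big|\le\lambda\|\Delta_j\|_1+\|X\Delta_j\|_2^2/n\lesssim sx/n.$$
Since $\operatorname{tr}\Sigma=n$, Bernstein's inequality gives $\max_j|\|\varepsilon_j\|_2^2/n-\omega_j^{*2}|\lesssim\sqrt{x/n}$ with the required probability. ∎

### B.2 Proof of Corollary 2

By Theorem 1, $\|\Sigma^{1/2}\widehat\Theta\Sigma^{1/2}-I\|_2\le\sqrt{\log p/n}\le1/2$. Hence $X^\top\widehat\Theta X\succeq X^\top\Theta X/2$, and
$$|X_k^\top(\widehat\Theta-\Theta)\varepsilon_j|\le\sqrt{\log p/n}\;\|\Theta^{1/2}X_k\|_2\,\|\Theta^{1/2}\varepsilon_j\|_2.$$
The rows of $\Theta^{1/2}X$ are independent $\mathcal N(0,\Psi)$ vectors. So the noise bound and the design bound in Appendix C.1 hold with the constants for independent data, up to absolute factors. The rest of that proof is deterministic. ∎

### B.3 Proof of Corollary 3

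Part (a) follows from Lemma 9 and (4), because the zero pilot does not use the ordering.

For (b), let $\Lambda$ be diagonal with $\Lambda_{jj}=1/(\Psi^{-1})_{jj}\in[1/K,K]$. Replace $D=I-B^*$ in Appendix C by $D=\Psi^{-1}\Lambda$. Column $j$ of $I-D$ is the $s$-sparse vector for regressing $X_j$ on all other columns, and its residual is independent of them. So the proof of Lemma 7 applies.

The later proofs use two more properties of $D$. The first is $\|D^\top\Psi D\|_2\lesssim1$, which holds since $D^\top\Psi D=\Lambda\Psi^{-1}\Lambda\preceq K^3I$. The second is $\operatorname{tr}(\Pi D^\top\Psi D)\gtrsim p$. This trace is at least $p/K-K^3N$, and $N\le\sqrt p$. Thus Proposition 12 applies. ∎

### B.4 Proof of Theorem 4

(a) Take $B^*=0$, $\Omega=I$ and $\eta=c\sqrt{d/p}$. If $m\le\log n$, take $\Theta$ proportional to $I+\eta e_ie_i^\top$, for $i\in[n]$. Otherwise, let $i$ have degree $m$ and take $\Theta$ proportional to $I+\eta(e_iv^\top+ve_i^\top)$. Here $v$ ranges over a $1/2$-packing of the unit sphere of $\mathbb R^{\partial i}$.

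Within each family, the scalar that makes $\operatorname{tr}\Sigma=n$ is the same. Each family has $e^{c'd}$ members, with separation $\gtrsim\eta$ and pairwise Kullback–Leibler divergences $\lesssim p\eta^2$. Fano's inequality gives the result.

(b) Use Appendix A.3 with $h=0$. Then $\Omega=I$ and $(I-B^*)^{-1}=I+B^*$. When $\|v\|_1\le4\sqrt s\|v\|_2$,
$$\|\Psi^{1/2}v\|_2\ge\|v\|_2-\beta\|v\|_1\ge\|v\|_2/2,$$
because $\beta^2\le1/(64n)$ and $s\le n$. Also $\Psi_{jj}\le2$, so every model in the two mixtures satisfies Assumptions 1–3. The two precision matrices are at distance at least $\rho$. Lemma 13 and Le Cam's two-point argument give the lower bound $\rho/2$.

(c) Take $\varrho^2=2^{-\epsilon}$, and let $b$ be the smallest power of two with $kb\ge\beta^2p$. Then $p_0\le\max\{2k,p^{3/4}/16\}$, so Lemma 13 applies. Also $\gamma=b^{-\epsilon}\ge p^{-\epsilon}$.

By Chernoff's bound, with prior probability $1-o(1)$ each leaf is picked at most $2/\beta^2$ times. Since each column of $B^*$ has at most one nonzero entry, $B^*B^{*\top}$ is diagonal, and on this event $\|B^*\|_2^2\le2$. Therefore
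$$\Psi^{-1}=(I-B^*)\Omega^{-1}(I-B^*)^\top\preceq\frac6{1-\varrho^2}\,I.$$
With $K=6/(1-\varrho^2)$, both priors give the subclass probability $1-o(1)$. The errors of any test sum to at least $3/4$, so Le Cam's argument applies again. ∎

## Appendix C. Proofs of Intermediate Results

Write $D=I-B^*$ and $\Delta=\widehat B-B^*$, so that $\widehat D=D-\Delta$ and $D^\top\Psi D=\Omega$.

### C.1 Proof of Lemma 7

With probability at least $1-Ce^{-x}$, all columns of $X_P$ have squared norm $\lesssim N$. Since $\varepsilon_j$ is independent of the earlier columns, Gaussian tails give the noise bound
$$\max_{k<j}|(X_k)_P^\top(\varepsilon_j)_P|/N\le\lambda/2.$$
The basic inequality for (2) then yields $\|\Delta_j\|_1\le4\sqrt s\|\Delta_j\|_2$ and $\|X_P\Delta_j\|_2^2/N\le3\lambda\sqrt s\|\Delta_j\|_2$.

Raskutti et al. (2010, Theorem 1) show that if $Z$ has $N$ independent $\mathcal N(0,\Psi)$ rows, then with probability at least $1-Ce^{-cN}$,
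$$\|Zv\|_2/\sqrt N\ge\tfrac14\|\Psi^{1/2}v\|_2-9\sqrt{\max_j\Psi_{jj}\,\log p/N}\;\|v\|_1\quad\text{for all }v.$$
Apply this to $Z=\Sigma_{PP}^{-1/2}X_P$. With Assumption 3 and $N\ge Csx$, it gives the design bound
$$\|X_P\Delta_j\|_2^2/N\gtrsim\|\Psi^{1/2}\Delta_j\|_2^2\gtrsim\|\Delta_j\|_2^2.$$
The claims follow by combining these inequalities. ∎

### C.2 Proof of Lemma 8

Let $\theta_i$ be column $i$ of $\Theta_{AA}$, and let $E=YHY^\top-\Theta_{AA}^{-1}$. Let $J_i$ be the inverse of the $V_i\times V_i$ block of $\Theta_{AA}^{-1}$, padded with zeros. Then $J_ie_i=\theta_i$ and $\|J_i\|_2\le K$.

For a unit vector $v$, the variable $v^\top Ev$ is a bounded multiple of $g^\top Hg-1$, with $g$ standard Gaussian. Bernstein's inequality and a net of size $9^{m+1}$ on each $V_i$ give $\max_i\|E_{V_iV_i}\|_2\lesssim\delta_H$ w.h.p.

Expanding the inverse, column $i$ of $\mathcal I(S)-\Theta_{AA}$ equals $-J_iE\theta_i$ plus a vector supported on $V_i$ of norm $\lesssim\delta_H^2+m\zeta$. Each row meets at most $m+1$ of these supports. By Cauchy–Schwarz, the remainder matrix has operator norm $\lesssim\sqrt m(\delta_H^2+m\zeta)\lesssim\delta_H+m^2\zeta$.

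It remains to bound the matrix $\mathcal T(E)$ with columns $J_iE\theta_i$. Let $Y'$ be an independent copy of $Y$. By rotation invariance, $YHY^\top-Y'HY'^\top$ has the law of $YHY'^\top+Y'HY^\top$. So Jensen's inequality bounds the $L^q$ norm of $\|\mathcal T(E)\|_2$ by twice that of $\|\mathcal T(YHY'^\top)\|_2$.

Given $Y$, the latter matrix is Gaussian. For a test matrix $U$ with columns $u_i$,
$$\operatorname{Var}\langle U,\mathcal T(YHY'^\top)\rangle=\sum_{i,k}\Theta_{ik}\langle HY^\top J_iu_i,HY^\top J_ku_k\rangle\le K^3\sigma^2\|U\|_f^2,$$
where $\sigma=\max_i\|Y_{V_i}H\|_2$. Let $\Xi$ have independent standard Gaussian entries at the positions $(k,i)$ with $k\in V_i$, and zeros elsewhere. The covariance comparison and Jensen's inequality bound the conditional moments of $\|\mathcal T(YHY'^\top)\|_2$ by those of $K^{3/2}\sigma\|\Xi\|_2$.

Bandeira and van Handel (2016, Theorem 3.1) give $\mathbb E\|\Xi\|_2\lesssim\sqrt m+\sqrt{\log n}$ for any such pattern with at most $m+1$ entries per row and column. Take $q=\log n$. By Gaussian concentration, the $L^q$ norm of $\|\Xi\|_2$ is $\lesssim\sqrt d$. By Lemma 6, that of $\sigma$ is $\lesssim\|H\|_f+\sqrt d\|H\|_2$. Markov's inequality now gives $\|\mathcal T(E)\|_2\lesssim\delta_H$ w.h.p. ∎

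### C.3 Proof of Lemma 9

We have $X_A=-\Theta_{AA}^{-1}\Theta_{AP}X_P+Y\Psi^{1/2}$, where $Y$ is as in Lemma 8 and is independent of $X_P$. Since $X_P\widehat D\Pi=0$,
$$S/t=YHY^\top,\qquad H=\Psi^{1/2}\widehat D\Pi\widehat D^\top\Psi^{1/2}/t.$$
By Lemma 8, applied given $X_P$, it suffices to show that $t\gtrsim p$ and $\delta_H\lesssim\delta_0$.

*Lasso pilot.* Put $\epsilon=s\log n/N\le c$. Lemma 7 gives $\|\Psi^{1/2}\Delta\|_f^2\lesssim p\epsilon$. Also $\|\Psi^{1/2}D\Pi\|_f^2=\operatorname{tr}(\Pi\Omega)\gtrsim p$, so $t\gtrsim p$. From $\widehat D^\top\Psi\widehat D\preceq2D^\top\Psi D+2\Delta^\top\Psi\Delta$ we get $\|H\|_f\lesssim p^{-1/2}+\epsilon$ and $\|H\|_2\lesssim p^{-1}+\epsilon$, as required.

*Zero pilot.* We have $\det\Psi=\det\Omega\ge K^{-p}$. The product of any set of eigenvalues of $\Psi$ is at most $e^{\operatorname{tr}\Psi}\le e^{Kp}$. So the smallest $\lceil p/2\rceil$ eigenvalues have product at least $e^{-Cp}$, and their sum is $\gtrsim p$ by the AM–GM inequality. This sum is at most $t$.

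Write $X_P=\Sigma_{PP}^{1/2}Z\Psi^{1/2}$ with $Z$ standard Gaussian. Let $Q$ hold the top $\lfloor N/C_1\rfloor$ eigenvectors of $\Psi$, and let $E=(I-QQ^\top)\Psi^{1/2}$. Then $\|E\|_f^2\lesssim p$ and $\|E\|_2^2\lesssim p/N$. If $X_Pv=0$, then $ZQ(Q^\top\Psi^{1/2}v)=-ZEv$. Lemma 6 therefore gives $\|\Psi^{1/2}v\|_2\lesssim\sqrt{p/N}\,\|v\|_2$ for all such $v$. Hence $\|H\|_f^2\le\|H\|_2\lesssim1/N$. ∎

### C.4 Proof of Lemma 10

*A fixed matrix.* Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\widetilde F$, extended by zeros, and suppose $\nu=\sum_{j>3N}\sigma_j^2>0$. We first prove
$$\mathbb P\{\|Z_1FZ_2^\top\|_f^2\le cN^2\nu\}\le e^{-N^2}.\tag{5}$$
By Anderson's inequality, applied to each factor in turn, it suffices to treat $G_1\widetilde FG_2^\top$ with standard Gaussian $G_1,G_2$.

Let $r_i$ be the distance from row $i$ of $G_1\widetilde F$ to the span of the preceding rows. For $y>0$, integrating over $G_2$ gives
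$$\mathbb Ee^{-y\|G_1\widetilde FG_2^\top\|_f^2/2}=\mathbb E\det(I+yG_1\widetilde F\widetilde F^\top G_1^\top)^{-N/2}\le\mathbb E\prod_{i=1}^N(yr_i^2)^{-N/2}.$$
Given the preceding rows, interlacing shows that $r_i^2$ stochastically dominates $\sum_{j>N}\sigma_j^2g_j^2$, with independent standard normal $g_j$.

Split the indices $j>N$ into residue classes modulo $2N$. By monotonicity, the sum of $\sigma_j^2$ over each class is at least $\nu/(2N)$. Hence $\prod_{j>N}(1+2u\sigma_j^2)\ge(1+u\nu/N)^{2N}$ for all $u>0$. So the conditional Laplace transform of $r_i^2$ is at most that of $\nu\chi^2_{2N}/(2N)$.

Negative moments are positive integrals of Laplace transforms, and $\mathbb E(\chi^2_{2N})^{-N/2}\le N^{-N/2}$. The conditional mean of $r_i^{-N}$ is thus at most $(2/\nu)^{N/2}$. The display is therefore at most $\{2/(y\nu)\}^{N^2/2}$. Markov's inequality with $y=2e^3/\nu$ proves (5).

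*All matrices.* We use Maurey's sampling argument. By homogeneity, assume $\|F\|_1=1$. With probability at least $1-Ce^{-cN}$, all columns of $Z_1$ and $Z_2$ have squared norm $\lesssim N$. Then the atoms $\pm e_je_k^\top$ are bounded in the Hilbert norm
$$F\mapsto\big(\|\widetilde F\|_f^2+N^{-2}\|Z_1FZ_2^\top\|_f^2\big)^{1/2}.$$
Since $F$ is a convex combination of atoms, some average $F'$ of $q$ atoms is within $Cq^{-1/2}$ of $F$ in this norm.

Take $q=\lfloor N^2/(2\log(2p^2))\rfloor$. There are at most $e^{N^2/2}$ such averages, so by (5) all of them satisfy $\mathrm{tail}_{3N}(\widetilde F')\lesssim\|Z_1F'Z_2^\top\|_f/N$ with probability at least $1-e^{-N^2/2}$. The tail is 1-Lipschitz in Frobenius norm, so this inequality passes from $F'$ to $F$ with the stated error. ∎

### C.5 Proof of Lemma 11

We use the relations
$$N\ge\ell^{11},\qquad \ell^3p^{1/4}\le N\le4\ell^3p^{1/4},\qquad mN\le\sqrt p.$$
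W.h.p., $\|X\|_\infty\lesssim\sqrt{\log n}$. Since $|T|\lesssim mN$, the diagonal entries of $\Psi_+$ are then at most $2K$.

*Part 1: the sketches.* For $i\in I_0$, let $\gamma_i=-\Theta_{\partial i,i}/\Theta_{ii}$, and define the ideal sketch
$$z_i=x_i-X_{\partial i}^\top\gamma_i+\sqrt\alpha X_T^\top g_i.$$
Let $Z_k$ have rows $z_i^\top$, $i\in I_k$. By the Markov property, given $X_T$ the $z_i$ are independent centered Gaussians. Their covariances are $\Psi/\Theta_{ii}+\alpha X_T^\top X_T$, which lie between $\Psi_+/K$ and $K\Psi_+$. The vector $\hat\gamma_i$ depends only on $X_T$ and $x_i$. So the four pairs $(Z_k,\widehat Z_k)$ are also independent given $X_T$.

We have $\hat\gamma_i=-\mathcal I(S)_{\partial i,i}/\mathcal I(S)_{ii}$, so Lemma 9 gives $\max_i\|\hat\gamma_i-\gamma_i\|_2\lesssim\ell^2/N$. The sets $\partial i$ are disjoint. Hence $\widehat Z_k-Z_k=\mathcal E_kX_T$ with $\|\mathcal E_k\|_2\lesssim\ell^2/N$. Since $\|X_T\Psi_+^{-1/2}\|_2\le\alpha^{-1/2}$, w.h.p.
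$$\|(\widehat Z_k-Z_k)\Psi_+^{-1/2}\|_2\lesssim\frac{\sqrt N}\ell,\qquad \|\widehat Z_k-Z_k\|_\infty\lesssim\frac{\ell^2\sqrt{m\log n}}N,\qquad \|Z_k\|_\infty\lesssim\sqrt{\log n}.\tag{6}$$

Put $U_k=\widehat Z_k\Psi_+^{-1/2}$. Let $E$ and $Q$ be functions of $X_T$ and the other three pairs, where $Q$ has at most $|I_k|/C_1$ orthonormal columns. Lemma 6 for the ideal sketch, with the first bound in (6), gives w.h.p.
$$\|U_kE\|_f\lesssim\sqrt N\|E\|_f,\qquad \|U_kE\|_\star\lesssim\sqrt N\|E\|_\star,\qquad \sigma_{\min}(U_kQ)\gtrsim\sqrt N.\tag{7}$$
We use (7) only a bounded number of times.

*Part 2: the pilot.* Write $M_0=E_0+W$, where
$$W=\Delta\Delta^\top,\qquad E_0=DD^\top-D\Delta^\top-\Delta D^\top.$$
By Lemma 7, $\|W\|_1\le\sum_j\|\Delta_j\|_1^2\le\tau$ and $\|\Psi_+^{1/2}\Delta\|_f^2\lesssim\tau$.

Next, $D^\top\Psi_+D=D^\top\Psi D+\alpha(X_TD)^\top X_TD$. The first term has bounded operator norm. The second has rank $\lesssim mN$ and, by Lemma 6, operator norm $\lesssim\alpha p=\sqrt p/N$. Consequently
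$$\|\widetilde E_0\|_f\le\|D^\top\Psi_+D\|_f+2\|\Psi_+^{1/2}D\|_2\|\Psi_+^{1/2}\Delta\|_f\lesssim\sqrt p+\sqrt{\frac{mp}N}+\sqrt{\frac{\tau\sqrt p}N}\lesssim\sqrt p.$$

*Part 3: the sparse correction.* Let $F=W-\widehat W$, so that $M_1=E_0+F$ and $\|F\|_1\le2\tau$. Since $W$ is feasible in Step 3, two applications of (7) give
$$\|\widehat Z_1F\widehat Z_2^\top\|_f\le2\|\widehat Z_1E_0\widehat Z_2^\top\|_f\lesssim N\sqrt p.$$
By (6),
$$\|\widehat Z_1F\widehat Z_2^\top-Z_1FZ_2^\top\|_\infty\lesssim\tau\ell^3/N\le\sqrt p/\ell.$$
Thus $\|Z_1FZ_2^\top\|_f\lesssim N\sqrt p$. Lemma 10, applied given $X_T$, is uniform in $F$ and yields
$$\mathrm{tail}_{3N}(\widetilde M_1)\lesssim\sqrt p+\tau\sqrt{\log p}/N\lesssim\sqrt p.$$

*Part 4: the low-rank correction.* Let $Q_0$ hold the top $4N$ right singular vectors of $\widetilde M_1$, and let $E=\widetilde M_1(I-Q_0Q_0^\top)$. The tail bound gives $\|E\|_\star\lesssim\sqrt p$.

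Put $J=(Q_0^\top U_3^\top)^+Q_0^\top$. By (7), $\|J\|_2\lesssim N^{-1/2}$ and $Q_0^\top U_3^\top J=Q_0^\top$. Therefore
$$\widetilde M_1-\widetilde M_1U_3^\top J=E-EU_3^\top J.$$
Let $Q$ be an orthonormal basis for the range of $\widetilde M_1U_3^\top$, and let $R=(I-QQ^\top)\widetilde M_1$. Then $R=(I-QQ^\top)(E-EU_3^\top J)$, and (7) gives $\|R\|_\star\lesssim\sqrt p$.

The matrices $Q$ and $R$ do not involve the fourth pair, and $Q$ has at most $|I_4|/C_1$ columns. By (7), $U_4Q$ has full column rank. Step 4 therefore reads
$$\widetilde M_2=\{I-Q(U_4Q)^+U_4\}\widetilde M_1=R-Q(U_4Q)^+U_4R.$$
One more use of (7) gives $\|\widetilde M\|_\star\le\|\widetilde M_2\|_\star\lesssim\sqrt p$.

*Part 5: the trace.* Lemma 9 gives $\operatorname{tr}(\Psi M_0)=\|\Psi^{1/2}\widehat D\|_f^2\gtrsim p$. Also $|\operatorname{tr}(\Psi\widehat W)|\le K\tau$. The matrix $M_1-M_2$ has rank $\lesssim N$, and $\|\widetilde M_1-\widetilde M_2\|_f\lesssim\sqrt p+\tau\lesssim\tau$. Since $\Psi\preceq\Psi_+$,
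$$|\operatorname{tr}(\Psi M)-\operatorname{tr}(\Psi M_0)|\lesssim\sqrt N\,\tau=p\ell^2/\sqrt N\le p/\ell.$$
This proves the second claim. ∎

### C.6 Proof of Proposition 12

Fix one copy. No edge joins $A$ to $I_0$, so
$$X_A=-\Theta_{AA}^{-1}\Theta_{AT}X_T+Y\Psi^{1/2},$$
where $Y$ is as in Lemma 8 and is independent of $(X_T,M)$. Condition on $(X_T,M)$ satisfying Lemma 11. Put $t=\operatorname{tr}(\Psi M)$ and $H=\Psi^{1/2}M\Psi^{1/2}/t$. Then $\delta_H\lesssim\sqrt{d/p}$, because $d\le N$.

Let $y_i$ be row $i$ of $Y$. By Lemma 6 and the definition of $\Psi_+$, w.h.p.
$$\max_{i\in A}\|X_TM\Psi^{1/2}y_i\|_2\lesssim\sqrt{p/\alpha},\qquad \|X_TMX_T^\top\|_2\lesssim\alpha^{-1}\sqrt{p/N}.$$
Work on the intersection of these events and the event of Lemma 8, over the three copies. The remaining argument is deterministic, so the dependence between iterates causes no difficulty.

By Lemma 9 and (4), w.h.p. the initial error is at most $\eta_0=C\ell^2/N$. Suppose the current iterate has error $\eta\le\eta_0$. Then $\bar Y=Y\Psi^{1/2}+\mathcal FX_T$ with $\|\mathcal F\|_2\lesssim\eta$. By Cauchy–Schwarz,
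$$\zeta=\|\bar YM\bar Y^\top/t-YHY^\top\|_\infty\lesssim\eta\sqrt N\,p^{-1/4}+\eta^2\sqrt N.$$
Since $m\le\ell$, $p\ge\ell^{32}$ and $N\ge\ell^{11}$,
$$m^2\zeta\lesssim\eta\big(\ell^{7/2}p^{-1/8}+\ell^4N^{-1/2}\big)\lesssim\eta\,\ell^{-1/2}.$$
By Lemma 8 and (4), the next iterate has error at most $C\sqrt{d/p}+\eta/2$, which is again at most $\eta_0$. After $\lceil\log_2p\rceil$ iterations, the error is at most $2C\sqrt{d/p}+\eta_0/p$. ∎

### C.7 Proof of Lemma 13

We will change $w$, by an amount depending on the tree columns, so as to cancel the effect of $\rho$ on the second moments of the other columns.

*Part 1: a good event for the trees.* Let $\Sigma=I$, and put $A_l=b^{-1}\sum_vX_{lv}X_{lv}^\top$. These matrices are i.i.d. Leaves in one tree have correlation at least $\gamma$. So for symmetric $U$,
$$\mathbb E\langle A_l,U\rangle^2\ge\operatorname{Var}\langle A_l,U\rangle\ge2\gamma^2\|U\|_f^2.$$
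Gaussian hypercontractivity gives $\mathbb E\langle A_l,U\rangle^4\le81(\mathbb E\langle A_l,U\rangle^2)^2$.

Under this moment condition, Oliveira (2016, Theorem 3.1 of the arXiv version) shows that the empirical second-moment matrix dominates half its expectation with probability at least $0.99$, once the sample size is a large multiple of the dimension. Here the dimension is at most $n^2$. Thus $\sum_l\langle A_l,U\rangle^2\ge k\gamma^2\|U\|_f^2$ for all symmetric $U$. By duality, there is $u\in\mathbb R^k$, depending on the tree columns, with
$$\frac{\beta^2}k\sum_lu_lA_l=-\rho(e_1e_2^\top+e_2e_1^\top),\qquad \|u\|_2\le\frac{\sqrt{2k}\,\rho}{\gamma\beta^2}\lesssim c_2.\tag{8}$$

With probability $1-o(1)$, we also have
$$\max_{l,v}\|X_{lv}\|_2^2\le2n,\qquad \max_l\sum_{l'}b^{-2}\sum_{v,v'}(X_{lv}^\top X_{l'v'})^4\lesssim n^4.\tag{9}$$
For the second bound, fix $(l,v,v')$ and condition on $X_{lv}$. The sum over $l'\ne l$ equals $\|X_{lv}\|_2^4\|g\|_4^4$ for a standard Gaussian $g\in\mathbb R^{k-1}$. Gaussian concentration gives $\|g\|_4^4\lesssim k$ except with probability $e^{-\sqrt k/2}$. A union bound covers the polynomially many triples, and the terms with $l'=l$ contribute at most $16n^4$.

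*Part 2: the other columns.* Fix tree columns satisfying (8) and (9). Given $w$, the remaining columns are i.i.d., with a density $q_{\rho,w}$. Let $\phi$ be the standard Gaussian density on $\mathbb R^n$. For $w\in[1/4,3/4]^k$ and small $c_2$, we have $q_{0,w}\ge\phi/4$ and $w+u\in[0,1]^k$.

For a function $f$ with $\int f^2/\phi<\infty$, write
$$e^{-\|t\|_2^2/2}\int e^{t^\top y}f(y)\,dy=\sum_\nu a_\nu t^\nu,$$
where $\nu$ ranges over multi-indices. Hermite expansion gives $\int f^2/\phi=\sum_\nu\nu!\,a_\nu^2$. Let $\|\cdot\|_{\mathcal H}$ be this Hilbert norm on power series. We use two of its properties. First,
$$\langle(\mu^\top t)^r,(\mu'^\top t)^r\rangle_{\mathcal H}=r!\,(\mu^\top\mu')^r.$$
Second, homogeneous polynomials $f,g$ of degrees $i,j$ satisfy
$$\|fg\|_{\mathcal H}\le\tbinom{i+j}{i}^{1/2}\|f\|_{\mathcal H}\|g\|_{\mathcal H},$$
because symmetrizing a tensor does not increase its Frobenius norm.

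The series of $q_{\rho,w}$ is $e^{\rho t_1t_2}\{1+k^{-1}\sum_lw_lf_l(t)\}$, where $f_l(t)=b^{-1}\sum_v\{\cosh(\beta X_{lv}^\top t)-1\}$. So the series of $q_{\rho,w+u}-q_{0,w}$ is
$$\big(e^{\rho t_1t_2}-1-\rho t_1t_2\big)+\big(e^{\rho t_1t_2}-1\big)\frac1k\sum_l(w_l+u_l)f_l+\Big(\rho t_1t_2+\frac1k\sum_lu_lf_l\Big).$$
We bound the three terms in turn.

- Since $\|(t_1t_2)^i/i!\|_{\mathcal H}=1$, the first has norm $\lesssim\rho^2\le c_2^2p^{-1/2}$.
- By (9), $\|\beta X_{lv}\|_2^2\le2n\beta^2\le1/32$. So the second has norm at most $\sum_{i,r\ge1}(2\rho)^i(4n\beta^2)^r\lesssim\rho n\beta^2\le c_2p^{-1/2}$.
- In the third, the quadratic part vanishes by (8). Its squared norm is $u^\top\mathcal Ku/k^2$, where
$$\mathcal K_{ll'}=b^{-2}\sum_{v,v'}\sum_{r\ge2}\frac{(\beta^2X_{lv}^\top X_{l'v'})^{2r}}{(2r)!}.$$
By (9), the row sums of this nonnegative matrix are $\lesssim\beta^8n^4\le n^4/p$. Since $k\ge n^2$, the squared norm is $\lesssim c_2^2/p$.

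It follows that $\chi^2(q_{\rho,w+u}\,\|\,q_{0,w})\lesssim c_2^2/p$. The corresponding product laws of the $p-p_0$ columns are therefore within $Cc_2$ in total variation.

*Part 3: from $\mathbb P_\rho$ to $\mathbb P_0$.* We make three changes.

1. Generate the tree columns with $\Sigma=I$, keeping the conditional law of the other columns. The Kullback–Leibler divergence is $\lesssim p_0\rho^2\le c_2^2$, so by Pinsker's inequality this costs $Cc_2$ in total variation.
2. On the good event, replace $w$ by $w+u$. The square root of the prior density of $w_l$ is Lipschitz with compact support. So the squared Hellinger distance between the two laws of $w$ is $\lesssim\|u\|_2^2$, and this costs $Cc_2$.
3. Replace $q_{\rho,w+u}$ by $q_{0,w}$. By Part 2, this costs $Cc_2$.

The resulting law is $\mathbb P_0$ on the good event, whose complement has probability at most $0.01+o(1)$. The total distance is at most $1/4$ for small $c_2$ and large $n$. ∎
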